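\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{On the Optimal Number of Bits per Sensor for Distributed Bayesian Estimation in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to divide a budget of $R$ bits among sensors that observe a random parameter in Gaussian noise. Vempaty, He, Chen and Varshney proved that $R$ identical one-bit sensors maximize the posterior Fisher information when the signal-to-noise ratio (SNR) is at most $2\ln(4/\pi)\approx0.483$. We show that, for every prior, SNR and budget, an optimal network never gives a sensor more than two bits. We extend the range in which one bit is optimal to SNR $0.98$, and to $1.37$ for a Gaussian prior. We then prove that the bound of two bits is sharp: for every prior with a density, once the noise is weak enough, every optimal network has exactly $\lfloor R/2\rfloor$ two-bit sensors. For regular priors, the sufficiency of two bits and their necessity at high SNR also hold for the actual mean-square error as $R\to\infty$, without assuming that an efficient estimator exists.
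\end{abstract}

\section{Introduction}
When sensors share a channel of limited rate, the designer must choose between many coarsely quantized observations and a few finely quantized ones. For detection, Chamberland and Veeravalli \cite{CV} showed that binary sensors are optimal whenever one bit retains half of the information in an observation. Vempaty \emph{et al.} \cite{VHCV} carried this argument over to Bayesian estimation. Their main theorem verifies the condition for Gaussian observations with SNR at most $2\ln(4/\pi)$. It leaves the optimal resolution undetermined at any larger SNR.

Much of the related work fixes either the resolution or the shape of the quantizer. One-bit quantizers are designed under a minimax criterion in \cite{KCV} and under a Bayesian criterion in \cite{LGRC}. Kipnis and Duchi \cite{KD} study the asymptotic efficiency of adaptive and non-adaptive one-bit schemes. Rate allocation for uniform quantizers is treated in \cite{LA,SV}, and the simulations in \cite{WY} favor fewer sensors with more bits at high SNR. Cai and Wei \cite{CW} determine the minimax risk for arbitrary bit allocations, and order-optimal non-adaptive one-bit schemes under moment assumptions appear in \cite{Miao,LS}. These last three results hold up to constant factors, so they do not identify the best resolution. We know of no improvement of the range in \cite{VHCV} for unrestricted quantizers.

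The contributions of this paper are the following.
\begin{itemize}
\item With no assumption on the prior or the SNR, we show that each sensor of an optimal network sends at most two bits (Theorem~\ref{thm:all}).
\item We more than double the SNR range of \cite{VHCV}. Throughout the new range, binary networks are the only optimal ones (Theorem~\ref{thm:low}).
\item For every prior with a density, we show that the optimal resolution at high SNR is exactly two bits (Theorem~\ref{thm:high}).
\item We transfer the first and third conclusions to the asymptotic mean-square error (Theorem~\ref{thm:mse}).
\end{itemize}

Sec.~\ref{sec:model} sets up the problem. Secs.~\ref{sec:all}, \ref{sec:low} and \ref{sec:high} treat arbitrary, low and high SNR, respectively. Sec.~\ref{sec:mse} concerns the mean-square error (MSE), and Sec.~\ref{sec:conc} concludes.

\section{Problem formulation}\label{sec:model}
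We use the model of \cite[Sec.~V]{VHCV}. Sensor $i$ observes $Y_i=\theta+\sigma Z_i$, where the $Z_i$ are independent standard normal variables, independent of $\theta$. It sends $U_i=\gamma_i(Y_i/\sigma)\in\{1,\dots,D_i\}$, with $D_i\ge2$, to a fusion center (FC), which also observes $Y_0$. The quantizers $\gamma_i$ are arbitrary measurable maps and may be privately randomized. A strategy consists of a number $N$ of sensors and their quantizers, subject to
\[
\sum_{i=1}^N\lceil\log_2D_i\rceil\le R .
\]
If $\theta$ has variance $\sigma_\theta^2$, the SNR is $\rho=\sigma_\theta^2/\sigma^2$.

Write $X=\theta/\sigma$. Let $Z$ be standard normal, with density $\phi$ and upper tail $Q$. For a quantizer $\gamma$, put
\[
p_u(x)=P(\gamma(x+Z)=u),\qquad I_\gamma(x)=\sum_u\frac{p_u'(x)^2}{p_u(x)},
\]
omitting outputs of probability zero. The posterior Fisher information is $F_D+F_0+F_P$. The terms $F_0=\sigma^{-2}$ and $F_P$ come from $Y_0$ and from the prior, and
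\[
F_D=\sigma^{-2}\sum_{i=1}^NE[I_{\gamma_i}(X)].
\]
As in \cite{VHCV}, a strategy is \emph{optimal} if it maximizes $F_D$, which is defined for every prior. Let $B_k$ be the supremum of $E[I_\gamma(X)]$ over quantizers with at most $2^k$ levels. The mean of a periodic function $f$ over one period is denoted by $\langle f\rangle$.

\section{Quantizer design at arbitrary SNR}\label{sec:all}
In this section, we show that a sensor with three or more bits can always be replaced, with a gain, by binary sensors.

\subsection{Preliminaries}
We first collect some standard facts. The description of quantized Fisher information by a conditional score can be found, for example, in \cite{BHO}.

\begin{lemma}\label{lem:basic}
Let $U=\gamma(x+Z)$ and $s(U)=E[Z|U]$.
\begin{itemize}
\item[(a)] $I_\gamma(x)=E[s(U)^2]=\max_fE[2Zf(U)-f(U)^2]\le1$, and $|I_\gamma'(x)|<5$.
\item[(b)] $I_\gamma\le2/\pi$ if $\gamma$ is binary, and $I_\gamma\le0.8826$ if $\gamma$ has at most four levels.
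\item[(c)] Each $B_k$ is attained by a deterministic quantizer.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Differentiating the Gaussian density gives $p_u'=E[Z;U=u]$ and $p_u''=E[Z^2-1;U=u]$. This proves the first part of (a). It also gives $I_\gamma'=2E[s(U)(Z^2-1)]-E[s(U)^3]$, whose modulus is at most $2\sqrt2+E|Z|^3<5$.

Next, $I_\gamma=1-E[(Z-s(U))^2]$. The least mean-square error in quantizing $Z$ is $1-2/\pi$ with two levels and $0.1175$, to four places, with four levels \cite{Max,Fleischer}. Randomization cannot improve on nearest-point encoding. This proves (b).

The randomized quantizers with $2^k$ levels form a convex, weak-$*$ compact, metrizable subset of $(L^\infty)^{2^k}$. On it, $p_u(x)$ and $p_u'(x)$ are linear and continuous. H\"older's inequality gives $p_u'^2/p_u\le\sqrt{3p_u}$, so $I_\gamma(x)$ is continuous in $\gamma$ even where $p_u=0$. Hence $E[I_\gamma(X)]$ is convex and, by dominated convergence, continuous. By Bauer's maximum principle it is maximized at an extreme point, which is a deterministic quantizer.
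\end{IEEEproof}

\subsection{Two bits per sensor suffice}
A threshold carries little information when $\theta$ is far from it, so we use a periodic quantizer. Such quantizers appear in \cite{Bouf} and in the refinement stage of \cite{CW}. We need one that retains more than a third of the information.

\begin{lemma}\label{lem:square}
The binary quantizer $\gamma(y)=\mathbf 1\{\sin y\ge0\}$ satisfies
\[
\langle I_\gamma\rangle\ge\frac8{\pi^2e-4}>0.35 .
\]
\end{lemma}
\begin{IEEEproof}
Let $m(x)=E[\operatorname{sgn}\sin(x+Z)]=\sum_{k\text{ odd}}a_k\sin kx$, where $a_k=4e^{-k^2/2}/(\pi k)$. Then $I_\gamma=m'^2/(1-m^2)$ and $\langle m'\cos x\rangle=a_1/2$. The coefficient of $\sin2x$ in $m\cos x$ is $(a_1+a_3)/2$, so $\langle m^2\cos^2x\rangle\ge a_1^2/8$. By the Cauchy--Schwarz inequality,
\[
\langle I_\gamma\rangle\ge\frac{\langle m'\cos x\rangle^2}{\langle(1-m^2)\cos^2x\rangle}\ge\frac{2a_1^2}{4-a_1^2}=\frac8{\pi^2e-4}.
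\]
\end{IEEEproof}

\begin{theorem}\label{thm:all}
For every prior, every $\sigma>0$ and every integer $R\ge1$, optimal strategies exist, and all of them have $D_i\le4$ for every $i$. The optimal value is
\[
\sigma^2F_D=\lfloor R/2\rfloor\max\{2B_1,B_2\}+(R\bmod2)B_1 .
\]
If $2B_1\ge B_2$, it is attained by $R$ identical one-bit sensors. Otherwise it is attained by $\lfloor R/2\rfloor$ identical two-bit sensors, together with a single one-bit sensor when $R$ is odd.
\end{theorem}
\begin{IEEEproof}
Let $\gamma$ be periodic with at most $2^k$ levels. Its shift $\gamma(\cdot-t)$ has information $I_\gamma(x-t)$. Averaging $E[I_\gamma(X-t)]$ over one period in $t$ gives, for every prior,
\begin{equation}\label{eq:shift}
B_k\ge\langle I_\gamma\rangle .
\end{equation}
Thus $B_1>0.35$, and $B_k\le1<kB_1$ for $k\ge3$. By Lemma~\ref{lem:basic}(c), the design problem is to maximize $\sum_iB_{k_i}$ over positive integers with $\sum_ik_i\le R$. Replacing any $k_i\ge3$ by $k_i$ ones strictly increases the sum. An optimal strategy therefore has $j$ two-bit sensors and $R-2j$ one-bit sensors for some $j$. Its value is $RB_1+j(B_2-2B_1)$, and we maximize over $0\le j\le\lfloor R/2\rfloor$.
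\end{IEEEproof}

The replacement step is that of \cite{CV,VHCV}. The allocation problem is now reduced to the sign of $B_2-2B_1$, which the next two sections examine.

\section{The low SNR regime}\label{sec:low}
A threshold at the origin has information $\eta(x)=\phi(x)^2/(Q(x)Q(-x))$.

\begin{lemma}\label{lem:eta}
The function $y\mapsto\eta(\sqrt y)$ is decreasing and convex on $[0,\infty)$.
\end{lemma}
\begin{IEEEproof}
Owen's identity \cite{Owen} states that $Q(x)Q(-x)=\pi^{-1}\int_0^1e^{-x^2(1+s^2)/2}(1+s^2)^{-1}ds$. Hence $\eta(\sqrt y)=1/S(y)$, where
\[
S(y)=2\int_0^1\frac{e^{y\lambda(s)}}{1+s^2}\,ds,\qquad\lambda(s)=\frac{1-s^2}2 .
\]
Both $\lambda$ and the integrand decrease in $s$. Chebyshev's integral inequality therefore gives $S'\ge S\int_0^1\lambda=S/3$. Also $S''\le S'/2$, since $0\le\lambda\le1/2$. Thus $SS''\le\frac32S'^2$, and $(1/S)''=(2S'^2-SS'')/S^3>0$.
\end{IEEEproof}

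\begin{theorem}\label{thm:low}
Suppose that $\rho\le0.98$, or that the prior is Gaussian and $\rho\le1.37$. Then every optimal strategy consists of $R$ one-bit sensors, and these can be taken identical.
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:all} and Lemma~\ref{lem:basic}(b), it suffices to prove $B_1>0.4413$. Translate so that $E[X]=0$. Lemma~\ref{lem:eta} and Jensen's inequality give
\[
B_1\ge E[\eta(X)]\ge\eta(\sqrt\rho)\ge\eta(0.99)>0.4419
\]
when $\rho\le0.98$. For a Gaussian prior, let $\alpha=\arccos(\rho/(1+\rho))$. Then $(E[\phi(X)])^2=(1-\cos\alpha)/(2\pi)$. The bivariate normal orthant formula gives $E[Q(X)Q(-X)]=P(Z_1>X>Z_2)=\alpha/(2\pi)$. By Cauchy--Schwarz, $E[\eta(X)]\ge(1-\cos\alpha)/\alpha$. This bound decreases in $\rho$ and exceeds $0.442$ at $\rho=1.37$.
\end{IEEEproof}

\section{The high SNR regime}\label{sec:high}
Throughout this section,
\[
c=0.378 .
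\]
We construct a two-bit quantizer with mean information above $2c$. We then show that no binary quantizer has long-run mean information above $c$. The margin is narrow, so the numerical steps come with explicit error bounds. They involve only finitely many values of $Q$ and of elementary functions.

\subsection{A cyclic two-bit quantizer}
\begin{proposition}\label{prop:four}
Let $\Delta=5\pi/9$ and $\gamma(y)=\lfloor y/\Delta+1/2\rfloor\bmod4$. Then $\langle I_\gamma\rangle>0.75606$.
\end{proposition}
\begin{IEEEproof}
Put $\omega=0.9$, so that $4\omega\Delta=2\pi$. Let $\psi(v)=\sum_{k=1}^{12}b_k\sin kv$, where
\[
1000\,(b_1,\dots,b_{12})=(1908,-889,496,-296,180,-110,68,-41,25,-15,8,-3).
\]
Apply Lemma~\ref{lem:basic}(a) with $f(U)=\omega\psi(\omega(\Delta U-x))$, and take $x$ uniform over one period. Modulo $4\Delta$, we have $\Delta U-x=Z+W$, where $W$ is the rounding error. As in subtractive dithering \cite{Schuchman}, $W$ is uniform on $[-\Delta/2,\Delta/2]$ for each value of $Z$, and is therefore independent of $Z$. With $V=\omega(Z+W)$, Gaussian integration by parts gives
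\[
\langle I_\gamma\rangle\ge\omega^2E[2\psi'(V)-\psi(V)^2]=\omega^2\Big(-\frac12\sum_kb_k^2+\sum_{m\ge1}\lambda_mr_m\Big).
\]
Here $b_k=0$ outside $1\le k\le12$, and
\[
\lambda_m=2mb_m-\sum_kb_kb_{k+m}+\frac12\sum_{j+k=m}b_jb_k,\qquad
r_m=E[\cos mV]=e^{-0.405m^2}\,\frac{\sin(m\pi/4)}{m\pi/4}.
\]
We have $\sum b_k^2=4.816145$ and $r_4=0$. In the following table, $\lambda_m$ is exact and $r_m$ is correct to within $10^{-8}$.
\[
\begin{array}{c|rrrr}
m&1&2&3&5\\\hline
\lambda_m&6.184864&-3.086430&2.090817&1.096140\\
r_m&0.60049011&0.12598622&0.00783918&-0.00000721
\end{array}
\]
For $m\ge6$ we have $|\lambda_m|\le2m|b_m|+\frac32\sum b_k^2<9$, and $\sum_{m\ge6}|r_m|<10^{-7}$. Consequently $\langle I_\gamma\rangle>0.81\times0.93341>0.75606$.
\end{IEEEproof}

\subsection{Window quantizers}
We will compare an arbitrary binary quantizer with the window quantizers $\mathbf 1\{|y|>w\}$. Their response and information are
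\[
q_w(x)=Q(w-x)+Q(w+x),\qquad I_w=\frac{q_w'^2}{q_w(1-q_w)} .
\]
The function $q_w$ is even and increases from $2Q(w)$ to $1$ on $[0,\infty)$. Moreover,
\begin{equation}\label{eq:partials}
\partial_xq_w=2\phi(w)e^{-x^2/2}\sinh wx,\qquad\partial_wq_w=-2\phi(w)e^{-x^2/2}\cosh wx .
\end{equation}
For $w>w_0:=Q^{-1}(1/4)$, let $z=z(w)\in(0,w)$ solve $q_w(z)=1/2$. By \eqref{eq:partials}, $z'=\coth wz>0$. Define
\[
G(w)=\int_0^z(I_w-c)\,dx,\qquad
K_w(x)=\frac{4\phi(w)^2e^{-x^2}}{q_w(1-q_w)},\qquad
H(w)=w\tanh(wz)\int_0^zK_w\,dx .
\]
Our aim is to prove that $G<0$. The next two lemmas reduce the delicate part of this claim to a single value of $w$.

\begin{lemma}\label{lem:deriv}
The function $I_w$ is nondecreasing on $[0,z]$, and $G'(w)=z'(w)(H(w)-c)$.
\end{lemma}
\begin{IEEEproof}
Write $q=q_w$, $u=w-x$ and $v=w+x$, with $0<x\le z$. Then $u>0$, $Q(u)\le q\le1/2$, $0<q'\le\phi(u)$, and $q''=u\phi(u)+v\phi(v)\ge uq'$. Therefore
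\[
(\ln I_w)'=\frac{2q''}{q'}-q'\Big(\frac1q-\frac1{1-q}\Big)
\ge2u-\phi(u)\Big(\frac1{Q(u)}-\frac1{1-Q(u)}\Big)=-(\ln\eta)'(u).
\]
The last expression is nonnegative by Lemma~\ref{lem:eta}.

Let $L=\partial_w+\coth(wx)\partial_x$. From \eqref{eq:partials}, $Lq=0$ and $L\ln q'=w/\sinh^2wx$. Hence $LI_w=2wI_w/\sinh^2wx$, so
\[
\partial_wI_w+\partial_x(I_w\coth wx)=\frac{wI_w}{\sinh^2wx}=wK_w .
\]
Integrate over $(0,z)$. The product $I_w\coth wx$ tends to zero at $0$ and equals $I_w(z)z'$ at $z$. Thus $\frac d{dw}\int_0^zI_w=w\int_0^zK_w=z'H$.
\end{IEEEproof}

\begin{lemma}\label{lem:H}
We have $H>c$ on $[1,1.4]$, $H'<0$ on $[1.4,\infty)$, and $H'/H<-1$ on $[1.85,\infty)$.
\end{lemma}
\begin{IEEEproof}
Checking that $q_w<1/2$ at the indicated points gives
\[
z(1)>0.93,\quad z(1.2)>1.17,\quad z(1.35)>1.34,\quad z(1.4)>1.39,\quad z(1.85)>1.849 .
\]
Let $\Psi(z)=\int_0^ze^{-x^2}dx$. Since $q(1-q)\le1/4$,
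\[
H(w)\ge\frac8\pi we^{-w^2}\cdot\tanh(wz)\cdot\Psi(z).
\]
For $w\ge1$ the first factor decreases and the other two increase. On $[1,1.2]$, $[1.2,1.35]$ and $[1.35,1.4]$, the product is therefore at least
\[
0.723\cdot0.730\cdot0.719,\qquad0.555\cdot0.886\cdot0.799,\qquad0.502\cdot0.947\cdot0.834,
\]
respectively. Each of these exceeds $c$.

Now put $h(w)=\phi(w)/Q(w)$. We have
\[
q=2e^{-x^2/2}\int_w^\infty\phi(s)\cosh(sx)\,ds\ge2e^{-x^2/2}Q(w)\cosh wx,
\]
so $-\partial_wq/q\le h(w)$. On $[0,z]$ we also have $0\le(1-2q)/(1-q)\le1-q\le1-2Q(w)$. It follows that
\[
\partial_w\ln K_w=-2w-\frac{\partial_wq}q\,\frac{1-2q}{1-q}\le-2w+h(w)-2\phi(w).
\]
Because $q(1-q)$ is largest at $z$, we have $K_w(z)/\int_0^zK_w\le e^{-z^2}/\Psi(z)$. Differentiating $\ln H$ and using $z<w$ gives $H'/H\le\beta(w,z)$, where
\[
\beta(w,z)=\Big[\frac1w-w-2\phi(w)\Big]+[h(w)-w]+\frac{2w(1+\coth wz)}{\sinh2wz}+\frac{e^{-z^2}\coth wz}{\Psi(z)} .
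\]
Each of the four terms is nonincreasing in $w$ and in $z$. For the second, this follows from $h'(w)-1=-\operatorname{Var}(Z|Z>w)$. Finally,
\begin{align*}
\beta(1.4,1.39)&<-0.985+0.455+0.234+0.180<0,\\
\beta(1.85,1.849)&<-1.453+0.392+0.016+0.038<-1 .
\end{align*}
\end{IEEEproof}

\begin{lemma}\label{lem:point}
We have $G(1.85)<-2.4\times10^{-5}$ and $0.381<H(1.85)<0.3814$.
\end{lemma}
\begin{IEEEproof}
Fix $w=1.85$ and drop it from the subscripts. We use the trapezoidal rule, and control its error by bounding $I$ and $K$ at complex points $x+iy$ with $|x|\le2.35$ and $|y|\le1/2$.

Let $A=\{|x+Z|>w\}$. Then
\[
q(x+iy)=e^{y^2/2}q(x)E[e^{iyZ}|A],\qquad1-q(x+iy)=e^{y^2/2}(1-q(x))E[e^{iyZ}|A^c].
\]
A characteristic function has modulus at least $1-y^2\operatorname{Var}/2$. Since $P(A)\ge P(|Z|>w)$,
\[
\operatorname{Var}(Z|A)\le E[Z^2\mid|Z|>w]=1+wh(w)<5.15 .
\]
Also $\operatorname{Var}(Z|A^c)=1+(\ln(1-q))''\le1$, because $1-q$ is a convolution of log-concave functions. The product of the two conditional characteristic functions thus has modulus at least $(1-5.15/8)(7/8)>0.311$.

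For the numerators, we use $|\phi(t\pm iy)|=e^{y^2/2}\phi(t)$ and
\[
(\phi(w-x)+\phi(w+x))^2=q'(x)^2+4\phi(w)^2e^{-x^2}.
\]
These show that $|I(x+iy)|$ and $|K(x+iy)|$ are at most $(I(x)+K(x))/0.311$. For $|x|\le2.35$ we have $q(0)\le q(x)<0.7$, so $K(x)\le K(0)<0.346$. Also $I(x)\le2/\pi$. Hence $I$ and $K$ are analytic on the rectangle and bounded there by $3.2$.

For $f\in\{I,K\}$, put $T(f)=\frac1{10}\big[\frac12f(w)+\sum_{j=1}^{18}f(w-j/10)\big]$. Since $f$ is even, this is half the trapezoidal sum with step $1/10$ on $[-w,w]$. The Euler--Maclaurin formula gives, for some $\xi\in[-w,w]$,
\[
\int_0^wf=T(f)-\frac{10^{-2}}{12}f'(w)+\frac{10^{-4}}{720}f'''(w)-\frac{10^{-6}w}{30240}f^{(6)}(\xi).
\]
Cauchy's estimate gives $|f^{(n)}|\le3.2\cdot2^nn!$ on $[-w,w]$. The last two terms together therefore have modulus below $3.1\times10^{-5}$. Direct differentiation gives $I'(w)>0$ and $|K'(w)|<0.011$. The values at $x=w-j/10$, correct to within $10^{-6}$, are as follows.
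\[
\begin{array}{r|cc||r|cc}
j&I&K&j&I&K\\\hline
0&0.635265&0.002711&10&0.394699&0.074252\\
1&0.632324&0.003911&11&0.345884&0.098116\\
2&0.624532&0.005600&12&0.292838&0.127756\\
3&0.611909&0.007959&13&0.236165&0.163353\\
4&0.594516&0.011228&14&0.177328&0.204126\\
5&0.572445&0.015718&15&0.119198&0.247698\\
6&0.545795&0.021829&16&0.066494&0.289607\\
7&0.514656&0.030066&17&0.025558&0.323508\\
8&0.479087&0.041046&18&0.002940&0.342688\\
9&0.439104&0.055503&&&
\end{array}
\]
Thus $T(I)<0.699313$ and $|T(K)-0.206532|<3\times10^{-6}$. We conclude that
\[
\int_0^wI<0.699344,\qquad0.206488<\int_0^wK<0.206576 .
\]

It remains to remove the interval $[z,w]$. Since $q(w)-q(z)=Q(3.7)$ and $q'\le\phi(0)$, we have $2.7\times10^{-4}<w-z<10^{-3}$. On this interval $K<0.003$, and $I>0.63$ by the Lipschitz bound of Lemma~\ref{lem:basic}(a). As $cw=0.6993$,
\[
G(w)<0.699344-0.6993-0.00027\,(0.63-c)<-2.4\times10^{-5}.
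\]
Finally, $0.20648<\int_0^zK<0.20658$ and $1.846<w\tanh wz<1.8461$, which give the bounds on $H$.
\end{IEEEproof}

\begin{proposition}\label{prop:window}
For every $w>w_0$ and every $\zeta\in[0,z(w)]$, we have $\int_0^\zeta(I_w-c)\,dx\le0$.
\end{proposition}
\begin{IEEEproof}
By Lemma~\ref{lem:deriv} the integral is convex in $\zeta$. It vanishes at $\zeta=0$, so it suffices to prove $G(w)<0$.

If $w\le1$, then on $[0,z]$ we have $2Q(1)\le q\le1/2$, so $q(1-q)>0.216$. Also $0\le q'\le2x\max|\phi'|=2\phi(1)x$. Hence $I_w\le1.09x^2$, and $G(w)\le1.09z^3/3-cz<0$ because $z<1$.

By Lemmas~\ref{lem:H} and \ref{lem:point}, $H>c$ on $[1,1.85]$. Thus $G(w)\le G(1.85)<0$ on this interval.

For $w\ge1.85$ we have $z'<1.003$ and $H(w)\le0.3814\,e^{-(w-1.85)}$. Therefore
\[
G(w)-G(1.85)\le1.003\int_0^\infty(0.3814\,e^{-s}-c)^+ds\le1.003\,\frac{(0.3814-c)^2}{2c}<1.6\times10^{-5}.
\]
Lemma~\ref{lem:point} completes the proof.
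\end{IEEEproof}

\subsection{Performance limit of binary quantizers}
Represent a binary quantizer by the probability $\gamma(y)\in[0,1]$ of sending a one. Put $g(x)=E[\gamma(x+Z)]$, so that $I_\gamma=g'^2/(g(1-g))$. Define $v_w$ by $v_w(q_w(x))=q_w'(x)$ for $x>0$. Thus $v_w(p)$ is the slope of the window response at height $p$, and it is smooth and positive on $(2Q(w),1)$.

The next lemma says that no response rises from a critical point faster than a window response. It is in the spirit of Kolmogorov's comparison theorem for derivatives, and its sign argument is that of the generalized Neyman--Pearson lemma.

\begin{lemma}\label{lem:compare}
Suppose that $g'(a)=0$, $g(a)=2Q(w)$ and $g'>0$ on $(a,b)$. Then $g'\le v_w(g)$ on $(a,b)$.
\end{lemma}
\begin{IEEEproof}
Fix $r>w$. Then $g'-v_r(g)$ is negative at $a$. Suppose that it has a first zero $t\in(a,b)$, and choose $x>0$ with $q_r(x)=g(t)$. Its derivative at $t$ is nonnegative, so
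\[
g(t)=q_r(x),\qquad g'(t)=q_r'(x),\qquad g''(t)\ge v_r'(g(t))\,v_r(g(t))=q_r''(x).
\]
With $f(s)=\gamma(t+s)-\mathbf 1\{|x+s|>r\}$, these relations read $E[f(Z)]=E[Zf(Z)]=0$ and $E[(Z^2-1)f(Z)]\ge0$. Hence
\[
E\big[((x+Z)^2-r^2)f(Z)\big]\ge0 .
\]
The integrand is nonpositive because $0\le\gamma\le1$. So $f=0$ almost everywhere, and $g$ is a translate of $q_r$. Its only critical value is then $2Q(r)<g(a)$, a contradiction. Thus $g'<v_r(g)$ on $(a,b)$, and we let $r\downarrow w$.
\end{IEEEproof}

\begin{proposition}\label{prop:binary}
For every binary quantizer and every bounded interval $J$,
\[
\int_J(I_\gamma-c)\,dx\le2.04 .
\]
\end{proposition}
\begin{IEEEproof}
We may assume that $g$ is not constant. Then $0<g<1$, and the critical points of $g$ are isolated because $g$ is analytic.

First suppose that $g'(a)=0$, $g'>0$ on $(a,b)$ and $g(b)\le1/2$. Write $g(a)=2Q(w)$ and $g(b)=q_w(\zeta)$, so that $w>w_0$ and $0<\zeta\le z(w)$. Substitute $p=g(x)$. The expression $v/(p(1-p))-c/v$ increases in $v>0$, so Lemma~\ref{lem:compare} and Proposition~\ref{prop:window} give
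\[
\int_a^b(I_\gamma-c)\,dx\le\int_{g(a)}^{g(b)}\Big(\frac{v_w(p)}{p(1-p)}-\frac c{v_w(p)}\Big)dp=\int_0^\zeta(I_w-c)\,dx\le0 .
\]

Now take an interval between consecutive critical points, and split it where $g$ crosses $1/2$, if it does. Each piece has the form just treated, after reflecting $x$ or replacing $\gamma$ by $1-\gamma$ as needed. Every such interval therefore contributes at most zero.

Removing these intervals from $J$ leaves at most two intervals, on each of which $g$ is monotone. On each, $\int\sqrt{I_\gamma}\,dx\le\int_0^1dp/\sqrt{p(1-p)}=\pi$. Since $I_\gamma\le2/\pi$, we have $I_\gamma-c\le\kappa\sqrt{I_\gamma}$ with $\kappa=\sqrt{2/\pi}-c\sqrt{\pi/2}$. The total is at most $2\pi\kappa<2.04$.
\end{IEEEproof}

\subsection{Optimality of two-bit quantizers}
\begin{theorem}\label{thm:high}
Let $\theta$ have any probability density $p$. There is $\sigma_0>0$, depending only on $p$, such that for all $\sigma<\sigma_0$,
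\[
B_1<0.37803<B_2/2 .
\]
For these $\sigma$ and every $R\ge2$, every optimal strategy has exactly $\lfloor R/2\rfloor$ two-bit sensors, and no network of one-bit sensors is optimal. If $p$ is bounded and unimodal, one can take $\sigma_0=10^{-5}/\sup p$.
\end{theorem}
\begin{IEEEproof}
Proposition~\ref{prop:four} and \eqref{eq:shift} give $B_2>0.75606$. Choose a step function $\tilde p=\sum_{j=1}^n\alpha_j\mathbf 1_{J_j}$, with $\alpha_j\ge0$ and bounded intervals $J_j$, such that $\|p-\tilde p\|_1<10^{-5}$. For every binary $\gamma$ we have $|I_\gamma-c|\le1$, so Proposition~\ref{prop:binary} gives
\[
\int p(\theta)\big(I_\gamma(\theta/\sigma)-c\big)d\theta\le10^{-5}+2.04\,\sigma\sum_j\alpha_j .
\]
The right side does not depend on $\gamma$ and is below $3\times10^{-5}$ for small $\sigma$.

If $p$ is unimodal, its superlevel sets are intervals. Integrating Proposition~\ref{prop:binary} over the levels gives $B_1\le c+2.04\,\sigma\sup p$, which yields the stated $\sigma_0$. The description of the optimal strategies follows from the proof of Theorem~\ref{thm:all}.
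\end{IEEEproof}

Thus the conclusion of \cite{VHCV} is false without a restriction on the SNR, even for Gaussian or uniform priors, and the bound $D_i\le4$ of Theorem~\ref{thm:all} cannot be replaced by $D_i\le2$. The guaranteed gain is small, and we have not optimized $\sigma_0$.

Some assumption on the prior is necessary. If the prior has finite support, a binary quantizer that switches at each atom gives $B_1\to2/\pi$ as $\sigma\to0$. One-bit sensors are then optimal for small $\sigma$.

\section{Mean-square error without an efficient estimator}\label{sec:mse}
The posterior Cram\'er--Rao bound need not be attainable, so we now consider the MSE itself. In this section, $\theta$ has a density that is absolutely continuous on $\mathbb R$, has bounded support, and has finite Fisher information $F_P$. Let $\mathcal E_k(R)$ be the infimum of the MSE over all estimators and all strategies with budget $R$ and at most $k$ bits per sensor, where $k=\infty$ is allowed.

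For a collection of sensors, write $\bar I=R^{-1}\sum_iI_{\gamma_i}$. The van Trees inequality \cite{GL} states that, for such a prior and any estimator,
\begin{equation}\label{eq:vt}
E[(\hat X-X)^2]\ge\big(R\,E[\bar I(X)]+1+\sigma^2F_P\big)^{-1}.
\end{equation}
We need a localized form of this bound and a matching estimator. The latter is a classical one-step correction of a pilot estimate. Similar two-stage constructions appear in \cite{KD,CW}.

\begin{lemma}\label{lem:mse}
Fix $\epsilon>0$. The following hold as $R\to\infty$, uniformly in the quantizers.
\begin{itemize}
\item[(a)] For any strategy with budget $R$ and any estimator, $R\,E[(\hat X-X)^2]\ge E[1/(\bar I(X)+\epsilon)]-o(1)$.
\item[(b)] Suppose that $O(R)$ sensors have $\bar I\ge\epsilon$ everywhere. After adding $\lceil\epsilon R\rceil$ one-bit sensors, there is an estimator with $R\,E[(\hat X-X)^2]\le E[1/\bar I(X)]+o(1)$.
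\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Put $\tau=\epsilon/20$. Reveal $S=X+\xi$ to the FC, where $\xi$ is independent of everything else and has density $\tau^{-1}\cos^2(\pi\xi/(2\tau))$ on $[-\tau,\tau]$. Given $S$, the density of $X$ is absolutely continuous, is supported on an interval of length $2\tau$, and has finite Fisher information $\mathcal J(S)$. Since $\bar I$ is $5$-Lipschitz, $E[\bar I(X)|S]\le\bar I(X)+\epsilon/2$ almost surely. Applying \eqref{eq:vt} conditionally on $S$ gives
\[
R\,E[(\hat X-X)^2]\ge E\Big[\frac1{\bar I(X)+\epsilon}\Big]-\frac1\epsilon P\big(1+\mathcal J(S)>\epsilon R/2\big).
\]
The last term tends to zero and does not depend on the strategy.

(b) Let the added sensors use a threshold at zero. Invert $x\mapsto Q(-x)$ at their empirical frequency, and clip the result to a bounded interval containing the support of $X$. Call the result $t$. Since $\phi$ is bounded below on that interval, $\delta=X-t$ is bounded and $E[\delta^4]=O(R^{-2})$. For the original sensors, define
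\[
s_i(u)=E[Z\mid\gamma_i(t+Z)=u],\qquad\hat X=t+\frac{\sum_is_i(U_i)}{R\bar I(t)},
\]
where $t$ is held fixed in the expectation. Only the FC uses $t$, so there is no feedback.

The likelihood ratio of $\mathcal N(X,1)$ to $\mathcal N(t,1)$ at $t+Z$ is $e^{\delta Z-\delta^2/2}$, which equals $1+\delta Z+O(\delta^2)$ in $L^2$. Under the parameter $t$, the score $s_i$ has mean zero, variance $I_{\gamma_i}(t)$ and fourth moment at most $3$. By Cauchy--Schwarz,
\[
E[s_i(U_i)|X,t]=\delta I_{\gamma_i}(t)+O(\delta^2),\qquad E[s_i(U_i)^2|X,t]=I_{\gamma_i}(t)+O(|\delta|).
\]
Given $(X,t)$, the $U_i$ are independent. Since $\bar I$ is Lipschitz and at least $\epsilon$, the conditional bias of $\hat X$ is $O(\delta^2)$, and its conditional variance is at most $R^{-1}(1/\bar I(X)+O(|\delta|))$. Taking expectations proves (b).
\end{IEEEproof}

\begin{theorem}\label{thm:mse}
For every $\sigma>0$ and $\epsilon>0$,
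\[
\mathcal E_2((1+\epsilon)R)\le\mathcal E_\infty(R)+o(1/R)\qquad(R\to\infty).
\]
If $\sigma<\sigma_0$, with $\sigma_0$ as in Theorem~\ref{thm:high}, then also
\[
\limsup_{R\to\infty}R\,\mathcal E_2(R)\le\frac{\sigma^2}{0.37803}<\liminf_{R\to\infty}R\,\mathcal E_1(R).
\]
\end{theorem}
\begin{IEEEproof}
Let $\gamma$ have period $\ell$. By the Lipschitz bound, $n$ equally spaced shifts of $\gamma$ satisfy
\begin{equation}\label{eq:riemann}
\sum_{j=1}^nI_\gamma(x-j\ell/n)\ge n\langle I_\gamma\rangle-5\ell\qquad\text{for every }x.
\end{equation}

Take a strategy whose MSE is within $R^{-2}$ of $\mathcal E_\infty(R)$. Suppose that it spends $n$ bits on sensors with three or more bits. At each $x$, these sensors contribute information at most $n/3$. Replace them by $n+\lceil3\epsilon R\rceil$ equally spaced shifts of the quantizer in Lemma~\ref{lem:square}. By \eqref{eq:riemann}, for large $R$ this raises $\bar I$ by at least $\epsilon$ everywhere. Apply Lemma~\ref{lem:mse}(a) to the old strategy and Lemma~\ref{lem:mse}(b) to the new one. The total budget is at most $(1+5\epsilon)R$ for large $R$. Renaming $\epsilon$ proves the first claim.

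For the second, take $\epsilon$ small and use $\lfloor(1-2\epsilon)R/2\rfloor$ equally spaced shifts of the quantizer in Proposition~\ref{prop:four}. Then $\bar I\ge0.37803(1-2\epsilon)-O(1/R)$ everywhere. Apply Lemma~\ref{lem:mse}(b), which keeps the total budget within $R$ for large $R$, and let $\epsilon\downarrow0$. On the other hand, \eqref{eq:vt} gives $\liminf R\,\mathcal E_1(R)\ge\sigma^2/B_1$, and $B_1<0.37803$ by Theorem~\ref{thm:high}.
\end{IEEEproof}

By \eqref{eq:vt}, $\mathcal E_\infty(R)$ is at least of order $1/R$, so the remainder in the first claim is negligible.

\section{Conclusion}\label{sec:conc}
For Gaussian observations under a total rate constraint, the optimal resolution of a sensor is always one or two bits. One bit is optimal for every prior up to SNR $0.98$, and two bits are optimal at sufficiently high SNR for every prior with a density. For regular priors, two bits per sensor are also asymptotically sufficient for the MSE, and at high SNR they are necessary. At intermediate SNR the choice is decided by the sign of $B_2-2B_1$. We have not located where this sign changes, even for a Gaussian prior.

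\end{document}
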